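Claude

*Autonomous unpublished manuscript*

UDC 519.217+519.83

# Logarithmic mixing time of logit dynamics in transport networks with polynomial or smoothed costs

**Abstract**

Stochastic equilibria in transport networks are usually justified as limits of logit dynamics. We estimate how fast the reversible form of this dynamics mixes for a finite population of $N$ agents. Link costs are polynomials of degree at most $q$ with nonnegative coefficients (such as BPR functions), or Gaussian smoothings of arbitrary monotone costs (such as stable dynamics with random capacities). Let $\Delta$ bound the number of agents with whom one agent can share a link. Let $\delta$ bound the effect of one agent on the cost of a route, in units of the noise level. For links of degree at least three, $\delta$ also includes the reciprocal of the number of potential users. We prove that if $\delta\ln\Delta$ is below a constant depending only on $q$, then $O(\ln N)$ revisions per agent suffice, on every network. The standard coupling argument requires $\delta\Delta$ to be small. The condition is optimal up to the constant, already for affine costs.

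## 1. Introduction

In [1] the stochastic equilibrium of the Beckmann model is derived from the behaviour of drivers. They repeatedly revise their routes by the logit rule [2, 3], and then time and population size are sent to infinity. That paper goes on to bound the work a centralized method needs to find the limit. The corresponding question about the drivers themselves is left open: *how many of them must there be, and how often must each revise, for the stationary regime to set in?* The limit theorems behind [1] fix the network and the noise level $\gamma$, whereas the networks of interest are large and $\gamma$ is small.

For general potential games, fast mixing is known when the noise exceeds $N$ times the local variation of the potential [4]. In a congestion game, a Dobrushin-type coupling works when the combined effect of all agents on a route is below the noise. That condition does not improve as the population grows. Results for small noise require special structure, such as parallel links [5], or extension-parallel networks with a modified dynamics [6].

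For spin systems, the spectral conditions of [7, 8] again bound the combined interaction. Large repulsive interactions have been treated in special cases, including a negative spectral spike [9] and potentials with a positive definite Mayer kernel [10]. For diffusions, convexity of a mean-field energy gives bounds uniform in the number of particles [11, 12]. We do not know of a published result covering general congested networks with BPR costs and small noise.

We show that, for the cost classes of Section 2, the effect of *one* agent need only be below the noise by a factor $\ln\Delta$. Here $\Delta$ is a local parameter, so the condition does not depend on the size of the network or on the number of routes. The logarithm cannot be removed: loads are integers, and this alone can trap the dynamics even though the potential is convex.

Section 2 describes the dynamics and the costs.

Section 3 reduces the problem to binary choices with quadratic repulsion. It uses duplicate variables, a device from the theory of correlation inequalities [13], and an exact representation of polynomial costs by Gaussian mixtures.

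Section 4 contains the main estimate, for the covariance matrix of the quadratic model. Two steps alternate. The first doubles the size of neighbourhoods and worsens the estimate by a constant factor; it adapts the trickle-down method [14, 15]. The second restores the estimate at a small loss in the admissible interaction; it uses a Gaussian observation, as in stochastic localization [16], and the Helffer–Sjöstrand equation [17].

Section 5 converts the covariance estimate into a mixing bound, following [18, 19].

Section 6 states the theorem, translates it into the scaling of [1], and proves that it is sharp.

## 2. Logit dynamics of a finite population

Let $E$ be the set of links. Agent $i=1,\dots,N$ has a prescribed finite set $P_i$ of simple paths. A state is $p=(p_1,\dots,p_N)$. The load $f_e(p)$ is the number of agents on link $e$, and $\tau_e(f_e)$ is the cost of that link. Each agent revises at rate 1 and chooses $r\in P_i$ with probability proportional to

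$$\exp\Big(-\frac1\gamma\sum_{e\in r}\tau_e(f_e^{-i}+1)\Big),$$

where $f^{-i}$ is the load created by the other agents.¹ The dynamics is reversible with respect to

$$\mu(p)\propto\prod_{e\in E}w_e(f_e(p)),\qquad w_e(k)=e^{-\sigma_e(k)/\gamma},\qquad \sigma_e(k)=\sum_{l=1}^k\tau_e(l).\tag{1}$$

> ¹ In [1] routes are evaluated at the current loads, which differ from these by at most one agent. We use the form that satisfies detailed balance exactly, and we prove nothing about the other form.

Let the integer $N_e\ge1$ bound the number of agents having $e$ on some route. Write $\mathcal N_\Gamma$ for the centred normal density with variance $\Gamma$. Each link is of one of three types.

**(a)** $\tau_e$ is a polynomial of degree at most 2 with nonnegative coefficients. Put $\delta_e=\tau_e'(N_e)/\gamma$.

**(b)** $\tau_e$ is a polynomial of degree at most $q$ with nonnegative coefficients. Put $\delta_e=\tau_e'(N_e)/\gamma+1/N_e$.

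**(c)** $w_e(k)=e^{-\bar t_ek/\gamma}(g*\mathcal N_{1/\delta_e})(k)$ for some $\delta_e>0$ and some log-concave function $g$.

BPR functions are of type (b) with $q=4$. In (c), a multiple of the indicator of a half-line gives the capacity constraint of stable dynamics [20], with a normally distributed capacity.

Call two agents *neighbours* if some of their routes share a link. Let the integer $\Delta\ge2$ bound the number of neighbours of any agent, and put

$$\delta=\max_i\max_{r\in P_i}\sum_{e\in r}\delta_e .$$

We use three classical facts [21, 22].

**(P)** Marginals and convolutions of log-concave functions are log-concave.

**(BL)** If a probability density is a log-concave function times $e^{-W}$, with $\nabla^2W\succ0$, then $\operatorname{Var}A\le\mathbb E\langle(\nabla^2W)^{-1}\nabla A,\nabla A\rangle$.

**(H)** If the density is $e^{-W}$ with $\nabla^2W\succeq I/(2s)$, and $\phi$ is $L$-Lipschitz, then $\mathbb Ee^{\phi-\mathbb E\phi}\le e^{sL^2}$.

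For all three types,

$$0\le\tau_e(k+1)-\tau_e(k)\le\gamma\delta_e,\qquad 1\le k<N_e.\tag{2}$$

For type (c) this follows from (P) and the log-convexity of $e^{\delta_ek^2/2}w_e(k)$.

## 3. Passing to a quadratic model

A *tilt* of $\mu$ is a probability measure proportional to $\mu(p)\prod_i\lambda_i(p_i)$ with $\lambda_i\ge0$. Fixing the routes of some agents is a tilt.

Take independent samples $p,p'$ from a tilt, and condition on all the unordered pairs $\{p_i,p_i'\}=\{r_i^0,r_i^1\}$. For each agent with $r_i^0\ne r_i^1$, define $x_i\in\{0,1\}$ by $p_i=r_i^{x_i}$. The loads of the two samples are $z_e\pm u_e$, where $z_e$ is fixed and

$$u_e=\sum_i d_{ei}\big(x_i-\tfrac12\big),\qquad d_{ei}=\mathbf 1[e\in r_i^1]-\mathbf 1[e\in r_i^0].$$

The factors $\lambda_i$ become constants, so the law of $x$ is proportional to $\prod_ew_e(z_e+u_e)\,w_e(z_e-u_e)$. Links with $\delta_e=0$ have constant cost and drop out.

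**Lemma 1.** *There is a constant $C_q$ with the following property. Put $\Gamma_e=1/(C_q\delta_e)$. Put $\epsilon_e=1/N_e$ for type (b) and $\epsilon_e=0$ otherwise. For every $z\in\frac12\mathbb Z\cap[0,N_e]$ there is a function $g_e\ge0$ such that $g_e(y)e^{-\epsilon_ey^2/(2\Gamma_e)}$ is log-concave and*

$$w_e(z+u)\,w_e(z-u)=(g_e*\mathcal N_{\Gamma_e})(u)\qquad\text{for }u\in z+\mathbb Z,\ |u|\le z.$$

**Proof.** For type (a) the left side is proportional to $e^{-\alpha u^2/2}$ with $0\le\alpha\le4\delta_e$. If $C_q>4$, a Gaussian or constant $g_e$ works.

For type (c) the left side is proportional to

$$\iint g(t+y)\,g(t-y)\,e^{-\delta_e(z-t)^2-\delta_e(u-y)^2}\,dt\,dy,$$

and the claim follows from (P).

For type (b), write $n=N_e$, $\Gamma=\Gamma_e$ and $\hbar=\Gamma/n^2$, so that $\hbar\le1/(C_qn)$. Extend $\sigma_e$ to a polynomial and put

$$\phi(t)=\frac\hbar\gamma\big(\sigma_e(z+nt)+\sigma_e(z-nt)-2\sigma_e(z)\big).$$

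On the complex disc of radius $6n$ we have $\tau_e'=O_q(\gamma\delta_e)$ and $\sigma_e''=\tau_e'+O_q(\gamma\delta_e/n)$. Also $\tau_e'(z+u)+\tau_e'(z-u)\ge0$ for all real $u$. Hence, for $|t|\le5$,

$$|\phi|,\ |\phi'|,\ |\phi''|\le\varepsilon,\qquad \phi''(t)\ge-\varepsilon/n\ \text{ for real }t.$$

Both $\varepsilon$ and $\hbar$ are as small as we wish when $C_q$ is large. We need a function $g$ with $g*\mathcal N_\hbar=e^{-\phi/\hbar}$ at given nodes $t_k\in[-1,1]$ of spacing $1/n$. It suffices that $g$ vanish outside $[-2,2]$, be positive there, and satisfy $(-\ln g)''\ge-1/(\hbar n)$.

*Approximate solution.* For complex $|y|\le3$ put

$$g_0(y)=\int_{-1}^1e^{-\phi(y+\mathrm is)/\hbar}\,\mathcal N_\hbar(s)\,ds .$$

This is real for real $y$. The quantity $\int_{-2}^2g_0(y)\mathcal N_\hbar(t_k-y)\,dy$ is the integral of the holomorphic function $e^{-\phi/\hbar}$ against a planar Gaussian centred at $t_k$. The domain of integration contains the unit disc about $t_k$. By the mean value property, this quantity differs from $e^{-\phi(t_k)/\hbar}$ by at most $2e^{(\varepsilon-1/2)/\hbar}\le e^{-1/(3\hbar)}$.

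Let $\xi(y)$ be the solution of $\xi=y+\phi'(\xi)$ near $y$. It is holomorphic, and real for real $y$. The phase $s^2/2+\phi(y+\mathrm is)$ has the critical point $s_0=\mathrm i(y-\xi)$, with $|s_0|\le\varepsilon$. The critical value satisfies

$$G(y)=\phi(\xi)-\tfrac12(\xi-y)^2,\qquad G''(y)=\frac{\phi''(\xi)}{1-\phi''(\xi)}.$$

Move the contour to $s_0+[-1,1]$. At $s_0+r$ the phase differs from $G+r^2/2$ by at most $\varepsilon r^2/2$. On the two connecting segments its real part exceeds $\operatorname{Re}G$ by at least $1/4$. Therefore $|g_0e^{G/\hbar}-1|\le1/2$. By Cauchy's estimate, on $[-2,2]$,

$$(-\ln g_0)''\ge-\frac{2\varepsilon}{\hbar n}-O(1),\qquad g_0^{\pm1},\ g_0',\ g_0''=O(e^{2\varepsilon/\hbar}).$$

*Exact correction.* Consider the Gram matrix of the functions $\mathcal N_\hbar(\cdot-t_k)$. In $L^2(\mathbb R)$ it is a Toeplitz matrix with symbol $n\sum_je^{-\Gamma(\omega+2\pi j)^2}\ge e^{-\pi^2\Gamma}$, and $\Gamma\le1/(C_q^2\hbar)$. Restricting to $[-2,2]$ changes each entry by at most $\hbar^{-1/2}e^{-1/(2\hbar)}$, and there are at most $1/\hbar$ nodes. So in $L^2[-2,2]$ the least eigenvalue is at least $e^{-1/(20\hbar)}$.

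The errors at the nodes can thus be cancelled by a linear combination $g_1$ of these functions, with $g_1,g_1',g_1''=O(e^{-1/(4\hbar)})$. Take $g=g_0+g_1$ on $[-2,2]$. Then $g>0$ there, and $(-\ln g)''\ge-2\varepsilon/(\hbar n)-O(1)$. This is enough, because $1/(\hbar n)\ge C_q$. ∎

Let $V$ be the matrix with columns $v_i=(d_{ei}/\sqrt{\Gamma_e})_{e}$. By Lemma 1, the law of $x$ is the marginal of a joint law proportional to

$$\exp\Big(-\tfrac12\big|V(x-\tfrac12\mathbf 1)-y\big|^2\Big)\prod_eg_e(\sqrt{\Gamma_e}\,y_e).\tag{3}$$

Here $|v_i|^2\le2C_q\delta$, and $\langle v_i,v_j\rangle=0$ for distinct agents that are not neighbours.

## 4. The covariance matrix of the quadratic model

In this section $V$ is any real matrix, with columns $v_i$. Put $K=V^TV$ and $X=Vx$. Consider the measure on binary vectors

$$\nu(x)\propto\exp\big(\langle h,x\rangle-\tfrac12|X|^2\big),\tag{4}$$

where the field $h$ is arbitrary. Let $m$ be its mean and $\Sigma$ its covariance matrix. Put

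$$\pi_i=m_i(1-m_i),\qquad\Pi=\operatorname{diag}(\pi_i),\qquad J=\Sigma^{-1}-K,\qquad\eta(\nu)=\|\Pi^{1/2}J\Pi^{1/2}-I\|.$$

The norm is the operator norm. The matrix $\Pi^{-1}+K$ is the Hessian of the entropy-regularized potential of this model, so $\eta$ measures how far $\Sigma^{-1}$ is from that Hessian.

Let $\mathcal M(c,\rho)$ be the class of measures (4) such that $K_{ii}\le c$ and $|K_{ij}|\le cR_{ij}$ for $i\ne j$. Here $R$ is some symmetric matrix with zero diagonal, entries in $[0,1]$ and spectral radius at most $\rho$. The class is closed under changing the field, fixing coordinates and shrinking $V$. Let $\eta(c,\rho)$ be the supremum of $\eta(\nu)$ over this class. Note that

$$J\succeq0\quad\Longrightarrow\quad\operatorname{Cov}X=V\Sigma V^T\preceq I.\tag{5}$$

We begin with weak interactions, using the decomposition of [7].

**Lemma 2.** *If $\|K\|\le\varepsilon\le1$, then $\eta(\nu)\le\varepsilon$.*

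**Proof.** Put $B=(\varepsilon I-K)^{1/2}$. Since $x_i^2=x_i$, we have $\nu\propto e^{\langle h',x\rangle+|Bx|^2/2}$ for some $h'$. This is a mixture of product measures with fields $h'+Bz$. The negative log-density of $z$ has Hessian at least $\frac34I$. Let $D$ be the average of the diagonal covariance matrices of these product measures. By (BL), the covariance matrix of their means is at most $\frac\varepsilon3D$. So both $\Sigma$ and $\Pi$ lie between $D$ and $(1+\frac\varepsilon3)D$. Finally, $\|\Pi^{1/2}K\Pi^{1/2}\|\le\varepsilon/4$. ∎

**Lemma 3.** *There is an absolute constant $C_1$ such that, if $\rho\ge72$ and $\eta(c,\rho)+c\le1/C_1$, then*

$$\eta(c,2\rho)\le C_1\big(\eta(c,\rho)+c\big).$$

**Proof.** Put $\eta_0=2(\eta(c,\rho)+c)$ and $\eta_1=e^{144}\eta_0$. We may assume $\eta_1\le1$. Take $V$ and $R$ from $\mathcal M(c,2\rho)$, and a positive vector $\phi$ with $R\phi\le2\rho\phi$.

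*Lower bound on $J$.* Put $Q_{ij}=R_{ij}\phi_j/(\rho\phi_i)$. The row sums of $Q$ are at most 2. For a set $S$ of coordinates define

$$A_i(S)=1+\eta_0\exp\Big(72\sum_{j\in S}Q_{ij}\Big)\in(1,\,1+\eta_1].$$

We claim that every measure (4) on the coordinates $S$, with columns $\beta v_i$ and $0\le\beta\le1$, satisfies

$$\operatorname{Var}\big(\langle a,\beta Vx\rangle+\langle y,x\rangle\big)\le|a|^2+\sum_{i\in S}A_i(S)\pi_iy_i^2\qquad\text{for all }a,y.\tag{6}$$

Put $D=\operatorname{diag}(A_i\pi_i)$. Then (6) says that the matrix $\Sigma^{1/2}[\beta V^T,\ D^{-1/2}]$ has norm at most 1. This is equivalent to $J\succeq D^{-1}$.

We use induction on $|S|$. If the principal submatrix $R_S$ has spectral radius at most $\rho$, then (6) holds by the choice of $\eta_0$.

Otherwise put $T_{ij}=1-e^{-72Q_{ij}}$, so that $A_i(S)-A_i(S\setminus j)=(A_i(S)-1)T_{ij}$. Since $Q_{ij}Q_{ji}=R_{ij}^2/\rho^2$, the smaller of these two entries, say $Q_{ij}$, is at most $1/72$. Then $T_{ij}\ge36Q_{ij}$ and $T_{ji}\ge Q_{ji}/4$, so

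$$\sqrt{T_{ij}T_{ji}}\ge3R_{ij}/\rho.$$

The spectral radius of $T_S$ is at least that of $[\sqrt{T_{ij}T_{ji}}]_S$. To see this, apply the Cauchy–Schwarz inequality to the traces of even powers. Hence there is a nonzero vector $r\ge0$ with $T_Sr\ge3r$.

Fix the field. Let $\Lambda=\Lambda(\beta)$ be the maximum of the left side of (6) when the right side equals 1. Let $F$ be a maximizing function, and put $\alpha_i=\pi_iy_i^2$. The optimality condition gives $\operatorname{Cov}(F,x_j)=\Lambda A_j\pi_jy_j$, so

$$\operatorname{Var}\mathbb E[F\mid x_j]=\Lambda^2A_j^2\alpha_j.$$

Apply the induction hypothesis to $\operatorname{Var}(F\mid x_j)$, and use $\mathbb E\operatorname{Var}(x_i\mid x_j)\le\pi_i$. This gives

$$\Lambda\le1-A_j\alpha_j-\sum_i(A_i-1)T_{ij}\alpha_i+\Lambda^2A_j^2\alpha_j .$$

Summing over $j$ with weights $r_j$,

$$(\Lambda-1)\sum_jr_j\le\sum_ir_i\alpha_i\big[\Lambda^2A_i^2-A_i-3(A_i-1)\big].$$

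At $\Lambda=1$ each bracket equals $(A_i-1)(A_i-3)<0$. So $\Lambda$ avoids an interval $(1,\Lambda_0]$ that does not depend on $\beta$. But $\Lambda$ is continuous in $\beta$, and $\Lambda(0)\le1$. This proves (6). In particular, $J\succeq(1-\eta_1)\Pi^{-1}$ throughout $\mathcal M(c,2\rho)$.

*Upper bound on $J$.* Split the coordinates into two sets by a maximum cut for the weights $R_{ij}\phi_i\phi_j$. Each side $S$ satisfies $R_S\phi_S\le\rho\phi_S$. So fixing the other side gives a measure in $\mathcal M(c,\rho)$, whose quantities we mark by a superscript $S$.

The matrix $((\Sigma^{-1})_{SS})^{-1}$ is the residual covariance of the best affine prediction of $x_S$ from the other coordinates. It is therefore at least $\mathbb E\Sigma^S$. By operator convexity of the inverse,

$$J_{SS}\preceq\mathbb EJ^S\preceq(1+\eta_0)\,\mathbb E(\Pi^S)^{-1}.$$

Let $\Omega\propto\exp(-\sum_{j\ne i}K_{ij}x_j)$ be the odds of $x_i=1$ given all the other coordinates $x_{-i}$. Let $\mathbb E^0$ denote expectation given $x_i=0$. Since (5) holds for all fields, $\mathbb E^0\Omega^2\le e^c(\mathbb E^0\Omega)^2$. Also $\mathbb E^0(1+\Omega)=1/(1-m_i)$. Therefore

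$$\mathbb E\frac1{\mathbb P(x_i=0\mid x_{-i})}=(1-m_i)\,\mathbb E^0(1+\Omega)^2\le\frac{e^c}{1-m_i}.$$

Adding the same bound for the value 1 gives $\mathbb E[1/\operatorname{Var}(x_i\mid x_{-i})]\le e^c/\pi_i$. By Jensen's inequality, $\mathbb E[1/\pi_i^S]\le e^c/\pi_i$.

The matrix $J-(1-\eta_1)\Pi^{-1}$ is positive semidefinite, so it is at most twice its block-diagonal part. It is therefore at most $2[(1+\eta_0)e^c-1+\eta_1]\,\Pi^{-1}$. ∎

**Lemma 4.** *There is an absolute constant $C_2$ such that, if $c\le s\le1/10$ and $\eta':=\eta((1+s)c,\rho)\le1/2$, then*

$$\eta(c,\rho)\le C_2\big(\sqrt{c/s}\;\eta'+c\big).$$

**Proof.** Let $x\sim\nu\in\mathcal M(c,\rho)$. Observe $y=sX+\sqrt s\,Z$, where $Z$ is an independent standard Gaussian vector. Given $y$, the law of $x$ is proportional to $e^{\langle y,X\rangle-s|X|^2/2}\nu(x)$ and belongs to $\mathcal M((1+s)c,\rho)$. Denote its quantities by $m(y)$, $\pi_i(y)$, $\Pi_y$, $\Sigma_y$ and $J_y=\Sigma_y^{-1}-(1+s)K$. By (5), the density $e^{-W}$ of $y$ satisfies

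$$\nabla^2W=I/s-V\Sigma_yV^T\succeq I/(2s).$$

*Step 1: dependence on $y$.* The gradient of the log-odds of $m_i(y)$ is $\mathbb E[X\mid y,x_i=1]-\mathbb E[X\mid y,x_i=0]$. Move $x_i$ continuously from 0 to 1. The conditional mean of $X$ then has derivative $(I-(1+s)\operatorname{Cov}X)v_i$, whose norm is at most $\sqrt c$ by (5). So the logarithms of $m_i(y)$, $1-m_i(y)$ and $\pi_i(y)$ are $\sqrt c$-Lipschitz. Put

$$G_i=e^{-\langle v_i,y\rangle/s},\qquad\ell_i=\frac{(1-m_i(y))G_i}{\mathbb E[(1-m_i(y))G_i]},\qquad r_i=\frac{1-m_i}{1-m_i(y)}.$$

By (H) and $\mathbb Em(y)=m$, in each fixed $L^k$ norm,

$$(\pi_i(y)/\pi_i)^{\pm1}=1+O(\sqrt{sc}),\qquad r_i^{\pm1}=1+O(\sqrt{sc}),\qquad\ell_i=1+O(\sqrt{c/s}).\tag{7}$$

Since $\mathbb E\ell_i=\mathbb Er_i^{-1}=1$, we also have

$$\mathbb E[\ell_ir_i-1]=\mathbb E[(r_i-1)^2/r_i]+\operatorname{Cov}(\ell_i,r_i)=O(c).\tag{8}$$

*Step 2: the Helffer–Sjöstrand equation.* Fix a vector $u$ with $\sum u_i^2/\pi_i=1$. Put $\theta=\Sigma^{-1}u=(K+J)u$, $F=\langle\theta,x\rangle$ and $A(y)=\mathbb E[F\mid y]$. Then $\nabla A=V\Sigma_y\theta$.

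Let $\mathcal L=-\operatorname{div}\nabla+\langle\nabla W,\nabla\rangle$, and solve $\mathcal L\chi=A-\mathbb EA$. The function $W$ is smooth and strongly convex, and $\nabla A$ is bounded. So $\nabla\chi$ is smooth and bounded, with a square-integrable derivative [22]. This justifies the integrations by parts below. We have

$$\operatorname{Cov}(A,G)=\mathbb E\langle\nabla\chi,\nabla G\rangle,\qquad(\mathcal L+\nabla^2W)\nabla\chi=\nabla A.\tag{9}$$

Define vector functions of $y$ by

$$\omega=\theta-V^T\nabla\chi/s,\qquad b=\Sigma_y(\theta+V^T\nabla\chi).$$

The second equation in (9), multiplied by $V^T$, and the definition of $b$ give

$$(s\mathcal L+1)(\theta-\omega)=Kb,\qquad\big((1+s)K+J_y\big)b=(1+s)\theta-s\omega .$$

The law of total covariance and (9) give $\mathbb Eb=\Sigma\theta=u$. Averaging the first of these equations then gives $\mathbb E\omega=Ju$. Put $\tilde b=b-u$, $\tilde\omega=\omega-Ju$ and $\zeta=(J_y-J)u$. Eliminating $K$, we obtain

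$$\tilde b=-\Sigma_y(\zeta+s\tilde\omega),\qquad\big(s(1+s)\mathcal L+1\big)\tilde\omega=\zeta+J_y\tilde b.\tag{10}$$

The matrix $K$, whose norm may be very large, no longer appears.

*Step 3: an energy estimate.* For a vector function $\xi$ of $y$, put $\|\xi\|^2=\mathbb E\sum_i\pi_i(y)\xi_i^2$ and $\|\xi\|_*^2=\mathbb E\sum_i\xi_i^2/\pi_i(y)$. Since $\eta'\le1/2$,

$$\|\Sigma_y\xi\|_*\le2\|\xi\|,\qquad\|J_y\xi\|\le\tfrac32\|\xi\|_*.$$

Write $J_y-J=(J_y-\Pi_y^{-1})+(\Pi_y^{-1}-\Pi^{-1})+(\Pi^{-1}-J)$. Using (7) and $\eta(\nu)\le\eta'$, we get $\|\zeta\|=O(\eta'+\sqrt{sc})$. By Step 1,

$$\mathbb E[\pi_i(y)\tilde\omega_i\,\mathcal L\tilde\omega_i]=\mathbb E\big[\pi_i(y)|\nabla\tilde\omega_i|^2+\tilde\omega_i\langle\nabla\pi_i(y),\nabla\tilde\omega_i\rangle\big]\ge-\frac c4\,\mathbb E[\pi_i(y)\tilde\omega_i^2].$$

Pair the second equation of (10) with $\Pi_y\tilde\omega$. This gives $(1-sc)\|\tilde\omega\|\le\|\zeta\|+3(\|\zeta\|+s\|\tilde\omega\|)$. Hence

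$$\|\tilde\omega\|+\|\tilde b\|_*=O(\eta'+\sqrt{sc}).\tag{11}$$

*Step 4: changing one coordinate.* We have $\mathbb E[G_i\mid x]\propto e^{-\langle v_i,X\rangle}$. So, after reweighting by $(1-x_i)G_i$, the vector $x_{-i}$ has the law $\nu(\cdot\mid x_i=1)$. Consequently

$$\frac{u_i}{m_i}=\mathbb E[F\mid x_i=1]-\mathbb EF=\theta_i+\frac{\mathbb E[(F-\mathbb EF)(1-x_i)G_i]}{\mathbb E[(1-x_i)G_i]}.$$

Condition on $y$ and use (9). The numerator equals

$$\operatorname{Cov}\big(A,(1-m_i(y))G_i\big)-\mathbb E[G_i(\Sigma_y\theta)_i]=-\mathbb E\big[G_i\big(b_i+(1-m_i(y))(\theta_i-\omega_i)\big)\big].$$

Thus $u_i/m_i=\mathbb E[\ell_i\omega_i]-\mathbb E[\ell_ir_ib_i]/(1-m_i)$. Since $\tilde\omega$ and $\tilde b$ have mean zero, this can be written as

$$(Ju)_i-\frac{u_i}{\pi_i}=-\mathbb E[(\ell_i-1)\tilde\omega_i]+\frac{\mathbb E[(\ell_ir_i-1)\tilde b_i]+u_i\,\mathbb E[\ell_ir_i-1]}{1-m_i}.$$

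Apply the Cauchy–Schwarz inequality for each $i$ separately. Using (7), (8) and $1-m_i\ge\pi_i$, we find

$$\big|\Pi^{1/2}(J-\Pi^{-1})u\big|=O(\sqrt{c/s})\big(\|\tilde\omega\|+\|\tilde b\|_*\big)+O(c).$$

Together with (11), this proves the lemma. ∎

**Proposition.** *There are absolute constants $c_*>0$ and $C_*$ such that $\eta(c,\rho)\le C_*c$ whenever $\rho\ge2$ and $c\ln\rho\le c_*$.*

**Proof.** Put $C_*=\max\{2C_2,73\}$ and $B=4C_1^2(C_*+1)^2$. We show by induction on $k$ that

$$\eta(c,72\cdot2^k)\le C_*c\qquad\text{whenever }1/c\ge B(k+k_0).$$

Here $k_0$ is an absolute constant, large enough for the smallness assumptions of Lemmas 2–4. For $k=0$ we have $\|K\|\le73c$, and Lemma 2 applies.

Suppose $1/c\ge B(k+1+k_0)$. Take $s=Bc$ and $c'=(1+s)c\le2c$. Then $1/c'\ge1/c-B$, so the induction hypothesis applies to $c'$. Lemma 3 gives

$$\eta(c',72\cdot2^{k+1})\le2C_1(C_*+1)c=\sqrt B\,c.$$

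Lemma 4 now gives $\eta(c,72\cdot2^{k+1})\le2C_2c\le C_*c$. ∎

Each doubling of $\rho$ uses up a fixed amount of $1/c$, which is the origin of the logarithm.

## 5. Application to logit dynamics

Assume that $\delta\ln\Delta\le c_q$, where $c_q>0$ is sufficiently small and depends only on $q$. Put $c=2C_q\delta$.

*Variances.* In (3), the law of $x$ given $y$ belongs to $\mathcal M(c,\Delta)$. Let $\Sigma_y$ be its covariance matrix, and put $J_y=\Sigma_y^{-1}-K$. By the Proposition, $0\prec J_y^{-1}\preceq I/(4(1-C_*c))\preceq I$. The Woodbury identity gives

$$H_y:=I-V\Sigma_yV^T=(I+VJ_y^{-1}V^T)^{-1},\qquad\Sigma_y+\Sigma_yV^TH_y^{-1}V\Sigma_y=J_y^{-1}.\tag{12}$$

Put $D=\operatorname{diag}(\epsilon_e)$. By Lemma 1, the density of $y$ is a log-concave function times $e^{-W}$, where $\nabla^2W=H_y-D$.

We have $\|D\|\le\delta\le c$. At most $N_e$ of the numbers $d_{ej}$ are nonzero, so the $i$-th absolute row sum of $V^TDV$ is at most $\sum_e|d_{ei}|/\Gamma_e\le c$. Hence $\|D^{1/2}H_y^{-1}D^{1/2}\|\le2c$, that is, $\nabla^2W\succeq(1-2c)H_y$.

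The gradient of $\mathbb E[\langle\theta,x\rangle\mid y]$ is $V\Sigma_y\theta$. The law of total variance, (BL) and (12) give

$$\operatorname{Var}\langle\theta,x\rangle\le\frac{\mathbb E\langle\theta,J_y^{-1}\theta\rangle}{1-2c}\le(1+\eta)\frac{|\theta|^2}4,\qquad\eta=O_q(\delta).$$

We choose $c_q$ so that $\eta\ln(2\Delta)\le1/2$.

Let $\Phi(p)=\sum_i\varphi_i(p_i)$ be any additive function. In the notation of Section 3,

$$\Phi(p)-\Phi(p')=\langle\theta,x-\tfrac12\mathbf 1\rangle,\qquad\theta_i=2\big(\varphi_i(r_i^1)-\varphi_i(r_i^0)\big).$$

By symmetry this has conditional mean zero. Averaging over the unordered pairs, we obtain, for every tilt of $\mu$,

$$\operatorname{Var}\sum_i\varphi_i(p_i)\le(1+\eta)\sum_i\operatorname{Var}\varphi_i(p_i).\tag{13}$$

*Entropy.* The next argument follows [18]. Put $\alpha=1/(1+\eta)$ and $\mathcal Z(\lambda)=\ln\mathbb E_\mu\prod_i\lambda_i(p_i)^\alpha$. Along the line $\lambda(1+t\varphi)$, the second derivative of $\mathcal Z$ at $t=0$ is $\alpha^2\operatorname{Var}\sum\varphi_i-\alpha\sum\mathbb E\varphi_i^2$, computed under a tilt. By (13), $\mathcal Z$ is concave. So $\mathcal Z(\lambda)\le\alpha\sum_i(\mathbb E_\mu\lambda_i-1)$.

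For any law $\nu$ on states, take $\lambda_i=\nu_i/\mu_i$, the ratio of the marginals. Then $\mathcal Z(\lambda)\le0$, and the variational formula for relative entropy gives

$$\sum_i\mathrm{KL}(\nu_i\|\mu_i)\le(1+\eta)\,\mathrm{KL}(\nu\|\mu).\tag{14}$$

The same holds when the routes of some agents are fixed.

For a set $S$ of agents, let $\mathcal E(S)$ be the $\nu$-average of the relative entropy between the conditional laws of $p_S$ under $\nu$ and $\mu$, given all other routes. By the chain rule and (14),

$$\sum_{i\in S}\big(\mathcal E(S)-\mathcal E(S\setminus i)\big)\le(1+\eta)\,\mathcal E(S).$$

Iterating, for a uniformly random subset $S'\subseteq S$ of size $k\ge1$,

$$\mathbb E\,\mathcal E(S')\ge\mathcal E(S)\prod_{j=k+1}^{|S|}\Big(1-\frac{1+\eta}j\Big)\ge\frac1{C_3}\Big(\frac k{|S|}\Big)^{1+\eta}\mathcal E(S),\tag{15}$$

where $C_3$ is absolute. The case $k=1$ gives $\mathcal E(S)\le C_3|S|\sum_{i\in S}\mathcal E(\{i\})$.

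As in [19], now take a uniformly random set $S$ of $k=\lceil N/(2\Delta)\rceil$ agents. Given the other routes, $\mu$ is a product over the connected components of $S$ in the neighbour graph. So $\mathcal E(S)$ is at most the sum of $\mathcal E$ over these components. Counting paths from $i$ shows that, given $i\in S$, its component has expected size at most $\sum_{l\ge0}2^{-l}=2$. Hence $\mathbb E\,\mathcal E(S)\le2C_3(k/N)\sum_i\mathcal E(\{i\})$. Applying (15) to the set of all agents, we get

$$\mathrm{KL}(\nu\|\mu)\le2C_3^2(2\Delta)^\eta\sum_i\mathcal E(\{i\})\le4C_3^2\sum_i\mathcal E(\{i\}).$$

A revision by agent $i$ lowers the relative entropy by exactly $\mathcal E(\{i\})$. By convexity, the law $\nu_T$ of the dynamics at time $T$ therefore satisfies

$$\mathrm{KL}(\nu_T\|\mu)\le e^{-T/(4C_3^2)}\,\mathrm{KL}(\nu_0\|\mu).\tag{16}$$

*The initial state.* Let $\bar\lambda_i$ be the logit distribution of agent $i$ when alone in the network. By (2), at any revision the agent chooses route $r$ with probability at most $e^{\delta N}\bar\lambda_i(r)$. Also $\mu(p)\ge e^{-\delta N^2}\prod_i\bar\lambda_i(p_i)$.

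With probability at least $1-\varepsilon/2$, every agent has revised by time $\ln(2N/\varepsilon)$. Condition on such a schedule and consider the last revision of each agent. The law of the state then has density at most $e^{2\delta N^2}$ with respect to $\mu$, so its relative entropy is at most $2N^2$. By (16) and Pinsker's inequality, a further time $O(\ln(N/\varepsilon))$ brings it within total variation distance $\varepsilon/2$ of $\mu$.

## 6. The resulting estimates and their sharpness

The first part of the following theorem has now been proved. The second part is proved below.

**Theorem.** *1) For every $q$ there is $c_q>0$ with the following property. Suppose that all links are of types (a)–(c) and that $\delta\ln\Delta\le c_q$. Let $0<\varepsilon\le1/2$. Then, from any initial state, the law of the logit dynamics of Section 2 is within total variation distance $\varepsilon$ of (1) at all times*

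$$T\ge C\ln(N/\varepsilon),$$

*where $C$ is an absolute constant. Moreover, (13) holds with $\eta=O_q(\delta)$, and so does (16).*

*2) For arbitrarily large $N$ there are networks with affine costs and two routes per agent in which $\delta\ln\Delta\le40$, but the time needed to come within distance $1/4$ of (1) is $\exp(\Omega(N^{1/4}))$.*

The order $\ln N$ in part 1 cannot be improved even for agents that do not interact.

In the scaling of [1], an origin–destination pair with demand $d_w$ has $d_wM$ agents, and a link carrying $k$ agents costs $\tau_e(k/M)$. For a fixed network and fixed $\gamma$, the measure (1) concentrates at the stochastic equilibrium as $M\to\infty$ [1, §2]. Let $D_e$ be the total demand of the pairs that can use link $e$, and let $H$ be the largest number of links on a route. Table 1 gives sufficient conditions for part 1. The maxima are over routes, and $C'$ is an absolute constant.

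Table 1

| Model | Condition for mixing in time $O(\ln N)$ |
|---|---|
| Beckmann, affine or quadratic costs | $M\ge C'\ln\Delta\cdot\max_r\sum_{e\in r}\tau_e'(D_e)/\gamma$ |
| Beckmann, BPR costs | $M\ge C'\ln\Delta\cdot\max_r\sum_{e\in r}\big(\tau_e'(D_e)/\gamma+1/D_e\big)$ |
| Stable dynamics, normally distributed capacities, any $\gamma>0$ | each capacity has standard deviation at least $C'\sqrt{H\ln\Delta}$ agents |

By comparison, the coupling argument needs $\delta\Delta$ to be small, and in the Beckmann model $\delta\Delta$ does not decrease with $M$. On a fixed BPR network, the theorem allows $\gamma\to0+$ as long as $M$ grows like a sufficiently large multiple of $\gamma^{-1}\ln\gamma^{-1}$.

**Proof of part 2.** The mechanism is the pinning of integer-valued height functions known from statistical physics [23].

Let $M$ be large and odd. Take $n=M+1$ groups of $M$ agents, and put $a=2\pi^2/\ln M$. For each ordered pair of distinct groups $(j,l)$ there is a link with cost $\tau(k)=\gamma ak/n$. Group $j$ has two routes. The first uses all links $(j,\cdot)$ and the second all links $(\cdot,j)$; consecutive links are joined by connectors of zero cost. Then $\delta\le a$ and $\Delta\le N=M(M+1)$, so $\delta\ln\Delta\le4\pi^2+o(1)\le40$.

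Let $M/2+Y_j$ agents of group $j$ take the first route, and let $\bar Y$ be the mean of the $Y_j$. The load of link $(j,l)$ is $M+Y_j-Y_l$. So, under $\mu$, the $Y_j$ are independent centred binomial variables reweighted by $\exp(-a\sum_j(Y_j-\bar Y)^2)$.

For one centred binomial variable $Y$, put $\psi(s)=\mathbb Ee^{-a(Y-s)^2}$. The total weight of the event $\bar Y=0$ is at most $\psi(0)^n$. The normalizing constant is at least $\psi(1/2)^n$, because $\sum_j(Y_j-\bar Y)^2\le\sum_j(Y_j-\frac12)^2$.

Put $p_0=\mathbb P(Y=\frac12)$. Comparing consecutive binomial coefficients gives $1-2y^2/M\le\mathbb P(Y=y)/p_0\le1$ for all $y\in\mathbb Z+\frac12$. By Poisson summation,

$$\sum_{y\in\mathbb Z+1/2}e^{-a(y-s)^2}=\sqrt{\pi/a}\,\Big(1+2\sum_{k\ge1}(-1)^ke^{-\pi^2k^2/a}\cos2\pi ks\Big).$$

Since $e^{-\pi^2/a}=M^{-1/2}$, it follows that

$$\psi(0)\le p_0\sqrt{\pi/a},\qquad\psi(1/2)\ge p_0\sqrt{\pi/a}\,\big(1+2M^{-1/2}-O(M^{-1}\ln M)\big).$$

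Hence $\mu(\bar Y=0)\le e^{-\sqrt M}$ for large $M$.

By symmetry, the events $\bar Y>0$ and $\bar Y<0$ have equal probability. The sum $\sum_jY_j$ is an integer and changes by at most 1 at each revision. Start the dynamics from $\mu(\cdot\mid\bar Y>0)$. It reaches $\bar Y=0$ by time $T$ with probability at most $3(1+NT)e^{-\sqrt M}$. So, from some initial state, the distance to $\mu$ exceeds $1/4$ up to time $\exp(\Omega(N^{1/4}))$. ∎

The result has several limitations. The constant $c_q$ produced by the proof is extremely small, so the theorem identifies the order of the threshold and not its numerical value. The quantity $\delta$ is evaluated at the largest possible loads rather than at the equilibrium loads. We do not know whether the term $1/N_e$ in type (b) is necessary. Unsmoothed costs with kinks and exact capacity constraints are not covered.

## References

1. Baimurzina D.R., Gasnikov A.V., Gasnikova E.V., Dvurechensky P.E., Ershov E.I., Kubentaeva M.B., Lagunovskaya A.A. Universal method of searching for equilibria and stochastic equilibria in transportation networks. Comput. Math. Math. Phys. 59 (2019), 19–33. arXiv:1701.02473.
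2. Blume L. The statistical mechanics of strategic interaction. Games Econ. Behav. 5 (1993).
3. Sandholm W. Population Games and Evolutionary Dynamics. MIT Press, 2010.
4. Auletta V., Ferraioli D., Pasquale F., Penna P., Persiano G. Convergence to equilibrium of logit dynamics for strategic games. arXiv:1212.1884.
5. Asadpour A., Saberi A. On the inefficiency ratio of stable equilibria in congestion games. WINE 2009.
6. Kleer P. Sampling from the Gibbs distribution in congestion games. arXiv:2105.12982.
7. Bauerschmidt R., Bodineau T. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal. 276 (2019).
8. Eldan R., Koehler F., Zeitouni O. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Relat. Fields 182 (2022).
9. Anari N., Koehler F., Vuong T.-D. Trickle-down in localization schemes and applications. STOC 2024.
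10. Kondratiev Yu., Kuna T., Ohlerich N. Spectral gap for Glauber type dynamics for a special class of potentials. Electron. J. Probab. 18 (2013).
11. Wang S. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. Preprint, 2024.
12. Chewi S., Nitanda A., Zhang M.S. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. Preprint, 2024.
13. Lebowitz J. GHS and other inequalities. Commun. Math. Phys. 35 (1974).
14. Oppenheim I. Local spectral expansion approach to high dimensional expanders. Part I: descent of spectral gaps. Discrete Comput. Geom. 59 (2018).
15. Abdolazimi D., Liu K., Oveis Gharan S. A matrix trickle-down theorem on simplicial complexes and applications to sampling colorings. FOCS 2021.
16. Chen Y., Eldan R. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
17. Helffer B., Sjöstrand J. On the correlation for Kac-like models in the convex case. J. Stat. Phys. 74 (1994).
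18. Anari N., Jain V., Koehler F., Pham H.T., Vuong T.-D. Entropic independence: optimal mixing of down-up random walks. STOC 2022.
19. Chen Z., Liu K., Vigoda E. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. STOC 2021.
20. Nesterov Yu., de Palma A. Stationary dynamic solutions in congested transportation networks: summary and perspectives. Netw. Spat. Econ. 3 (2003), 371–395.
21. Brascamp H., Lieb E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22 (1976).
22. Bakry D., Gentil I., Ledoux M. Analysis and Geometry of Markov Diffusion Operators. Springer, 2014.
23. Göpfert M., Mack G. Proof of confinement of static quarks in 3-dimensional U(1) lattice gauge theory for all values of the coupling constant. Commun. Math. Phys. 82 (1982).
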